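# Replication with Exponential Backoff: Constant-Factor Routing Cost with Constant-Factor Storage on Arbitrary Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a rule as light as path replication can keep the routing cost of a caching network close to that of jointly optimal routing and caching. We consider arbitrary topologies with symmetric link weights, unrestricted routes, and Poisson requests of unknown rates. One counter per cache slot suffices, provided that the caches are a constant factor larger than those of the optimum. Each request goes to the nearest replica and overwrites at most one slot, and a slot doubles its price whenever it is overwritten. With eight times the storage, the expected routing cost is at most 160 times the optimum, plus a start-up term that depends on neither the horizon nor the catalog size. With more storage and a larger price multiplier, the ratio approaches 5. In contrast, no rule that places copies without feedback, and evicts by FIFO or at random, has a bounded ratio at any constant storage factor. We also give extensions to adversarial requests, exact cache capacities, and link capacities.

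## 1 Introduction

A caching network must decide where to keep copies of its items and where to send each request. A popular answer is *path replication*: a response leaves copies behind as it travels, and full caches evict by a simple rule. Nothing is meas and nothing is optimized. Cohen and Shenker [4] showed that this reaches the optimal allocation when requests probe nodes uniformly at random. On general topologies it can be arbitrarily suboptimal [9].

Ioannidis and Yeh [10] therefore proposed to optimize routing and caching jointly, by distributed gradient ascent. Their algorithm keeps a variable for every item at every node, and its guarantee does not count the traffic that refills the caches. That guarantee is a factor $1-1/e$ on a *caching gain*, measured from the total weight of all candidate paths. It does not bound the routing cost. Indeed, if each request has three candidate paths of equal weight, empty caches already collect two thirds of this total. They leave guarantees on the routing cost itself, and the treatment of congestion, as open problems.

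Two questions follow. First, *can a rule that only reacts to individual requests, and keeps no statistics about items, approximate the optimal routing cost on every topology?* Second, *does such a rule need any feedback from the caches?*

We answer both for symmetric link weights and unrestricted routes. Like Sleator and Tarjan [19], we give the rule a constant factor more storage than the optimum. Our contributions are the following.

- We show that rules which choose where to copy from the source and the distance alone, and evict by FIFO or at random, are arbitrarily suboptimal at every constant storage factor.
- We introduce BACKOFF, which adds one counter to each slot. Under Poisson demand and with eight times the storage, its first $T$ requests have expected routing cost at most $160\,TC^*+16\,m\Delta$. Here $C^*$ is the jointly optimal cost per request, $m$ is the total capacity available to the optimum, and $\Delta$ bounds the distance to a server. Counting cache updates at most doubles this bound.
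- With a storage factor logarithmic in the spread of the distances, the same rule is within a constant of the best static solution on every request sequence, again up to a start-up term.
- The extra storage can be removed by running the rule on item names and then solving, centrally, an instance with at most $8m$ request types.
- With adaptive link weights and eight times the storage, the time-average link loads are within a constant of the link capacities for every sustainable Poisson demand.

Section 2 discusses earlier work, Section 3 gives the model, and Section 4 states the results. Section 5 concludes. All proofs are in the appendices.

## 2 Related Work

Path replication has many variants that leave fewer copies on the path [12, 18]. For overlapping cells, variants of LRU with a small insertion probability have been analyzed under the characteristic-time approximation, in the limit where that probability vanishes [13, 17]. Our bounds hold for the exact process at every finite time.

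The adaptive algorithms of [9, 10] approximate a caching gain. So do the offline algorithms for networks of queues in [14]. Joint routing and caching under link capacities is studied in [20], where an end-to-end guarantee is left open.

With symmetric weights and unrestricted routes, the offline problem is metric data placement. Baev, Rajaraman and Swamy [2] gave a 10-approximation, and the ratio has since been reduced to $7.081$ [11] and $1+2e$ [7]. These algorithms need no extra storage, but they know the demand and round a global linear program. Awerbuch, Bartal and Fiat [1] compete online with a dynamic optimum, at polylogarithmic factors in both cost and storage. To our knowledge, no request-driven rule without item statistics was known to achieve constant factors in both against the static optimum.

Our rule combines several known ideas. Meyerson [15] opens a facility with probability proportional to the distance saved and inversely proportional to its price. We borrow his geometric price classes and his split of an optimal cluster into inner and outer requests. In his setting, prices are given and facilities never close. In ours, the requests set the prices, and each new copy may destroy a copy that another item needs.

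Raising the price of a contested object comes from ascending auctions [5]. Geometrically increasing facility costs appear in streaming clustering [3], and our counters resemble Morris counters [16]. Section 4.4 uses the two-stage reduction of [8], and Section 4.5 uses standard multiplicative weights [6].

## 3 Model

### 3.1 Network Model and Content Requests

The network is a connected undirected graph $G(V,E)$. Moving an item across edge $e$ costs $w_e>0$ in either direction, and $d$ is the resulting shortest-path distance. Items have equal size and form a finite catalog $\mathcal C$.

Item $i$ is stored permanently, outside the caches, at a nonempty set $\mathcal S_i\subseteq V$ of designated servers. Node $v$ has cache capacity $c_v\in\{0,1,2,\dots\}$, and $m=\sum_v c_v\ge1$. The nodes know a number $\Delta>0$ with $d(v,\mathcal S_i)\le\Delta$ for all $v$ and $i$. Any upper bound on the diameter will do.

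A request $(i,s)$ asks for item $i$ at source $s$. We write $(i_t,s_t)$ for the $t$-th request. Under *Poisson demand*, the requests are independent and equal $(i,s)$ with probability $\lambda_{(i,s)}$.

Our main theorem needs less. The requests have *stable sources* if each item $i$ has a fixed distribution $\sigma_i$ on $V$ such that, given the past and $i_t$, the source $s_t$ has distribution $\sigma_{i_t}$. The item $i_t$ may depend on the past in any way. Poisson demand is a special case.

### 3.2 Optimal Routing and Caching

A placement $X=[x_{vi}]\in\{0,1\}^{V\times\mathcal C}$ is *feasible* if $\sum_i x_{vi}\le c_v$ for all $v$. The *holders* of $i$ are its designated servers and the nodes with $x_{vi}=1$. Let $d_X(i,s)$ be the distance from $s$ to the nearest holder of $i$. For a fixed placement, routing to that holder is optimal. Under Poisson demand we set
$$
C(X)=\sum_{(i,s)}\lambda_{(i,s)}\,d_X(i,s),\qquad C^*=\min_{X\text{ feasible}}C(X).
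$$

This differs from [10] in two ways. We assume symmetric weights, and we allow every route. Thus $C^*$ is a lower bound on both the source-routing and the hop-by-hop optimum of [10]. On the other hand, our algorithms need the freedom to reach any cache.

### 3.3 Online Setting

An online algorithm with integer *storage factor* $b$ has $bc_v$ slots at node $v$, each holding at most one item. It does not know the demand. The distance to a slot means the distance to its node.

Request $t$ is served by the nearest current holder, at distance $D_t\le\Delta$. The *routing cost* is $\sum_t D_t$. The *update cost* is the additional distance travelled by copies that are written into slots. As in [10], request and control messages are free, so the nearest holder can be found by an expanding search.

## 4 Main Results

### 4.1 Replication Without Feedback Is Suboptimal

Call a rule *blind* if it works as follows. After serving a request from $s$ at distance $D$, it sends the item to a random set of nodes whose distribution depends only on $s$ and $D$. Each of these nodes inserts the item unless it is already in its cache. It either evicts by FIFO or overwrites a uniformly random slot. The distributions may be tailored to the network, and the copies need not stay on the delivery path.

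**Theorem 1.** *For all positive integers $b$ and $R$ there is a symmetric network with the following property. For every blind rule with storage factor $b$, started from empty caches, some Poisson demand has $C^*>0$ and gives a long-run expected routing cost of at least $(R/4)\,C^*$ per request.*

The proof is in Appendix A. The network is a high-dimensional grid in which spare storage lies in one particular direction, and a blind rule cannot find that direction.

### 4.2 Replication with Exponential Backoff

Fix a multiplier $\theta\ge2$. Every slot $u$ keeps a counter $\ell_u$, initially $0$, and has *price*
$$
p_u=\Delta\,\theta^{\ell_u}.
$$

> **Algorithm 1: BACKOFF.** On a request $(i,s)$:
>
> 1. Serve it from the nearest holder of $i$, at distance $D$.
> 2. Draw $U$ uniformly from $[0,1]$.
> 3. Find the slot $u$ that minimizes $d(s,u)+Up_u$, breaking ties by a fixed order.
> 4. If $d(s,u)+Up_u<D$, send the item from $s$ to $u$, overwrite $u$, and increase $\ell_u$ by one.

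Only nodes closer to $s$ than the nearest holder can be written to. The search for that holder visits them anyway, and each needs to report only its smallest counter. The rule records no hits, ages or request rates.

For a fixed feasible placement $X$, write
$$
A_T=\mathbb E\sum_{t\le T}D_t,\qquad O_T=\mathbb E\sum_{t\le T}d_X(i_t,s_t).
$$

**Theorem 2.** *Run BACKOFF on a symmetric network, from arbitrary cache contents, on requests with stable sources. The following hold for every feasible $X$ and every $T$.*

*(a) If $\theta=2$, $b\ge5$ and $\gamma=\frac12-\frac2b$, then*
$$
A_T\le 8\left(\gamma^{-1}+\gamma^{-2}\right)O_T+4\gamma^{-1}m\Delta .
$$
*In particular, for $b=8$ and Poisson demand, $A_T\le160\,TC^*+16\,m\Delta$.*

*(b) If $\theta=k$ and $b=k^4$ for an integer $k\ge4$, then*
$$
(1-3/k)\,A_T\le(5+4/k)\,O_T+2k^2m\Delta .
$$

*(c) For all $\theta$ and $b$, and even without stable sources, the update cost is at most the routing cost. The expected number of writes is at most $bm\log_\theta\!\big(1+(\theta-1)T/(bm)\big)$.*

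The proof is in Appendix C. It also shows that, for fixed $b$ and $\theta$, all counters fit in $O(\log\log(mT))$ bits with probability at least $1-1/T$.

A start-up term of order $m\Delta$ is unavoidable. Consider a source with capacity $m$ that requests $m$ items stored at distance $\Delta$. Then $C^*=0$, but an algorithm that starts empty must fetch every item.

Because the initial contents are arbitrary, the rule can also follow changing demand. If the counters are reset at the start of each timeslot, Theorem 2 applies to each timeslot separately.

**Key lemma.** The analysis compares the writes of the algorithm with the copies in $X$. A *grouping of width $J$* is a family of disjoint sets of pairs $(i,s)$, called groups, with the following properties.

- Each group has an item $i$, a *home* $v$ with $x_{vi}=1$, and a radius $\rho$.
- Its members are pairs $(i,s)$ with $d(s,v)=d_X(i,s)\le\rho$.
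- At most $J$ groups share the same item and home.

Some pairs may be left ungrouped. Write $d_t=d_X(i_t,s_t)$, and let $\rho_t$ be the radius of the group of request $t$.

**Lemma 1.** *For any request process, any feasible $X$ and any fixed grouping of width $J$, BACKOFF satisfies*
$$
\Big(1-\frac1\theta-\frac{\theta J}{b}\Big)A_T\le
\mathbb E\sum_{t\text{ grouped}}\Big[\Big(\frac{\theta}{\theta-1}+2\Big)d_t+2\rho_t\Big]
+\mathbb E\sum_{t\text{ ungrouped}}D_t+\frac{\theta Jm\Delta}{\theta-1}.
$$

The proof is in Appendix B. It regards each write as paying the price of its slot. The routing cost of a grouped request, beyond $O(d_t+\rho_t)$, is then covered in expectation by the payments of certain *fresh* writes.

Two facts bound these payments. Writes that are later overwritten account for at most a $1/\theta$ share of all payments, however long the chains of evictions are. The surviving fresh writes of a group have distinct prices, none above the lowest price at its home. They therefore account for roughly a $\theta J/b$ share at most.

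### 4.3 Arbitrary Request Sequences

Let $\delta$ be the smallest positive distance in $G$, and assume $\delta\le\Delta$.

**Theorem 3.** *Let $J\ge2$ be an integer and $R=(\Delta/\delta)^{1/(J-1)}$. On a symmetric network, BACKOFF with $\theta=2$ and $b=8J$ satisfies*
$$
A_T\le(16+8R)\,O_T+8Jm\Delta
$$
*for every fixed request sequence and every feasible $X$. In particular, a storage factor $O(\log(2\Delta/\delta))$ gives ratio $32$ against the best placement in hindsight, up to the additive term.*

The proof is in Appendix D.

### 4.4 Exact Cache Capacities

The decisions of BACKOFF depend only on which item names are in which slots. It can therefore run on *shadow slots*, each holding a name and a counter but no content. The result summarizes the demand well enough for an offline algorithm to finish the job.

**Theorem 4.** *Consider a symmetric network with Poisson demand, and let $N\ge1$. There is an algorithm that uses $8c_v$ shadow slots at each node $v$, observes at most $2N$ requests, and then performs one centralized polynomial-time computation on at most $8m$ weighted request types. It outputs a feasible placement $\hat X$ with*
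$$
\mathbb E\,C(\hat X)=O\big(C^*+m\Delta/N\big).
$$

The proof is in Appendix E. Neither the number of names kept nor the number of requests needed depends on the catalog size.

### 4.5 Link Capacities

Now give edge $e$ a capacity $\kappa_e>0$, measured in item transfers per request and shared by both directions. Let $\kappa=\min_e\kappa_e$. A Poisson demand is *sustainable* if some probability distribution over feasible placements and routes puts expected load at most $\kappa_e$ on every edge.

Divide time into timeslots of $N\ge m/\kappa$ requests. Let $z_e^{(k)}$ be the number of transfers over $e$ in timeslot $k$, updates included, divided by $N\kappa_e$. At the start of timeslot $k$, reset all counters and set
$$
w_e=\frac1{\kappa_e}\exp\Big(\frac\kappa2\sum_{j<k}z_e^{(j)}\Big),\qquad \Delta=\sum_{e\in E}w_e. \tag{1}
$$
Then run BACKOFF with $\theta=2$ and $b=8$.

**Theorem 5.** *For every sustainable Poisson demand and every $K\ge1$, this algorithm satisfies*
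$$
\mathbb E\max_{e\in E}\frac1K\sum_{k\le K}z_e^{(k)}\le704+\frac{2\ln|E|}{\kappa K}.
$$

The proof is in Appendix F. The theorem bounds time-average loads. It does not bound queueing delays.

## 5 Conclusions

On symmetric networks, a replication rule with one counter per slot is within a constant factor of jointly optimal routing and caching, given a constant factor more storage. Blind rules cannot achieve this. Our constants are large, and we have not evaluated the rule experimentally.

We have not shown that an equally simple rule works with storage factor $1+\varepsilon$, since Theorem 4 needs a centralized step. General asymmetric weights, restricted routes, queueing delays, and a constant storage factor for adversarial sources are also not covered.

## A Proof of Theorem 1

We work in continuous time with unnormalized rates, which does not affect the ratio of costs.

**The network.** Let $a=4b$, $q=8bR^3$, $V=\{1,\dots,a\}^q$ and $n=|V|$. Join every two nodes by an edge whose weight is the minimum of $R$ and their Hamming distance. These weights form a metric. Let $c_v=1$ for all $v$.

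Each node $s$ has the following items, which no other node requests:

- $a$ *main* items, with a designated server at distance $R$ from $s$;
- for each $D\in\{0,\dots,R\}$, a family of $2bn$ *background* items, with a designated server at distance $D$ from $s$.

**The demands.** There is one demand for each of the $qa$ hyperplanes $H$ obtained by fixing the value of one coordinate. Each $s\in H$ requests each of its main items at rate $1$, so $n$ main items are requested in all. Every $s\in V$ requests each of its background families at total rate $1/R^2$, spread uniformly over the family.

Place the main items of each $s\in H$ on the $a$ nodes that agree with $s$ outside the fixed coordinate. This placement is feasible. The main items cost at most $n$ per unit time, and the background items cost at most $nR(R+1)/(2R^2)\le n$. The optimal cost per unit time is therefore at most $2n$. It is positive because not all requested items fit at their sources.

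**Lifetimes.** Fix a blind rule. Let $P(s,D,v)$ be the probability that it sends the item to $v$, and let $\Gamma_v=\sum_{s,D}P(s,D,v)$. Nodes with $\Gamma_v=0$ stay empty and can be ignored.

At most $bn$ items are cached at any time. Hence at least half of every background family is uncached, and a request for such an item is served at exactly the distance $D$ of its family. In every state, insertions at $v$ thus occur at rate at least $\Gamma_v/(2R^2)$. Under either eviction rule, a copy is removed after at most $b$ further insertions in expectation. Whatever the state when a copy is inserted at $v$, its expected lifetime is therefore at most $2bR^2/\Gamma_v$.

**Counting close copies.** Call a copy of a main item *close* if its distance from the item's source is less than $R$. Close copies are inserted at $v$ at rate at most
$$
a\sum_{s\in H:\ d(s,v)<R}\ \sum_D P(s,D,v).
$$

Choose $H$ uniformly at random. If $d(s,v)<R$, then $\Pr[s\in H,\ v\notin H]\le R/(qa)$. The displayed bound, counted only when $v\notin H$, therefore has mean at most $R\Gamma_v/q$. Multiplying by the lifetime, nodes outside $H$ hold at most $n\cdot2bR^3/q=n/4$ close copies, on average over time and $H$. Nodes in $H$ hold at most $bn/a=n/4$ copies.

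For some $H$, the long-run average number of close copies is thus at most $n/2$. Every requested main item without a close copy costs $R$ per unit time. The rule pays at least $nR/2$ per unit time, while the optimum pays at most $2n$. ∎

## B Proof of Lemma 1

A write *pays* the price that its slot has just before the write. It is *live* until that slot is overwritten. Let $W$ be the total paid during the first $T$ requests. The initial contents are not counted as writes.

### B.1 The Payment of One Request

Fix the past and the current request $(i,s)$, which is served at distance $D$. For $U\in[0,1]$ define
$$
\varphi(U)=\min\Big\{D,\ \min_u\big(d(s,u)+Up_u\big)\Big\}.
$$
Let $g(U)$ be the price paid when the draw is $U$, with $g(U)=0$ if there is no write.

The function $\varphi$ is concave and piecewise linear. Apart from finitely many points, which we ignore, $\varphi'=g$. In particular, $g$ is nonincreasing. We have $\varphi(0)\ge0$. We also have $\varphi(1)=D$, since every price is at least $\Delta\ge D$. Thus $\int_0^1g\le D$, and summing over requests gives
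$$
\mathbb E\,W\le A_T. \tag{2}
$$

### B.2 Fresh Writes

We define fresh writes in order of time. Suppose the current request belongs to a group with home $v$ and radius $\rho$. Let $\pi$ be the lowest current price of a slot at $v$. Such a slot exists because $x_{vi}=1$. Let $\pi'$ be the largest price paid by a live fresh write of this group, or $0$ if there is none. The current write is *fresh* if it pays a price in $(\pi',\pi]$. Prices never fall, so $\pi'\le\pi$.

**Lemma 2.** *Given the past and a grouped request,*
$$
D\le\Big(\frac\theta{\theta-1}+2\Big)d(s,v)+2\rho+\mathbb E_U\big[g(U)\,\mathbf 1\{\text{the write is fresh}\}\big].
$$

*Proof.* Since $g$ is nonincreasing, there are $0\le U_1\le U_2\le1$ such that $g>\pi$ on $(0,U_1)$, $\pi'<g\le\pi$ on $(U_1,U_2)$, and $g\le\pi'$ on $(U_2,1)$. Then
$$
D=\varphi(U_1)+\int_{U_1}^{U_2}g\;+\big(D-\varphi(U_2)\big). \tag{3}
$$
The integral is the expected fresh payment. We bound the other two terms.

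*The first term.* Every price is $\Delta$ times a power of $\theta$, so $g\ge\theta\pi$ on $(0,U_1)$. Hence $\varphi(U_1)\ge\theta\pi U_1$. The cheapest slot at $v$ then gives
$$
\varphi(U_1)\le d(s,v)+\pi U_1\le d(s,v)+\varphi(U_1)/\theta .
$$
It follows that $\varphi(U_1)\le\frac\theta{\theta-1}d(s,v)$.

*The last term.* Suppose it is positive. By concavity, $\varphi$ has positive slope just to the right of $U_2$. So there is a slot $u$ with $p_u\le\pi'$ and
$$
\varphi(U_2)=d(s,u)+U_2p_u\ge d(s,u).
$$
In particular $\pi'>0$, and the group has a live fresh write that paid $\pi'$. Say that this write was made into slot $y$ for a request from $s'$.

At that time, $y$ had price $\pi'$ and $u$ had price at most $\pi'$, because prices never fall. The algorithm chose $y$, so $d(s',y)\le d(s',u)$. Slot $y$ still holds item $i$. Therefore
$$
D\le d(s,y)\le d(s,s')+d(s',u)\le2d(s,s')+d(s,u).
$$
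Both requests belong to the group, so $d(s,s')\le d(s,v)+\rho$. Thus $D-\varphi(U_2)\le2d(s,v)+2\rho$.

Substituting both bounds in (3) proves the lemma. ∎

### B.3 The Total Paid by Fresh Writes

Let $F$ be the total paid by fresh writes during the first $T$ requests.

**Lemma 3.** *In every run,*
$$
F\le\Big(\frac1\theta+\frac{\theta J}b\Big)W+\frac{\theta Jm\Delta}{\theta-1}.
$$

*Proof.* A write that is no longer live after request $T$ paid $1/\theta$ times as much as the next write to its slot. All such writes together paid at most $W/\theta$.

Now consider the fresh writes of one group that are still live. Of any two, the earlier was live when the later was made, so the later paid strictly more. Each paid at most the lowest price at the home $v$ at its time. This is at most $\pi_v$, the lowest price at $v$ after request $T$. Distinct prices differ by a factor of at least $\theta$, so these writes paid at most $\frac\theta{\theta-1}\pi_v$ in total.

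Since $X$ is feasible, node $v$ is the home of at most $Jc_v$ groups. It has $bc_v$ slots, each of final price at least $\pi_v$. All live fresh writes therefore paid at most
$$
\frac{\theta J}{\theta-1}\sum_{v:\,c_v>0}c_v\pi_v\le\frac{\theta J}{(\theta-1)b}\sum_up_u ,
$$
where $p_u$ denotes the final price.

A write that pays $p$ raises one price by $(\theta-1)p$. Hence
$$
\sum_up_u=bm\Delta+(\theta-1)W. \tag{4}
$$
Substituting (4) and adding $W/\theta$ proves the lemma. ∎

To prove Lemma 1, sum Lemma 2 over the grouped requests, recalling that $d(s_t,v)=d_t$ for them. Adding the ungrouped requests gives
$$
A_T\le\mathbb E\sum_{t\text{ grouped}}\Big[\Big(\frac\theta{\theta-1}+2\Big)d_t+2\rho_t\Big]+\mathbb E\sum_{t\text{ ungrouped}}D_t+\mathbb E\,F .
$$
Bound $\mathbb E\,F$ by Lemma 3 and (2). Since $A_T\le T\Delta$ is finite, we may move the resulting multiple of $A_T$ to the left side. ∎

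## C Proof of Theorem 2

**The grouping.** Assign each pair $(i,s)$ to a nearest holder under $X$, preferring a designated server in case of a tie. Pairs assigned to a designated server are left ungrouped. They always satisfy $D_t\le d_t$.

For $x_{vi}=1$, let $S_{iv}$ be the set of sources assigned to the cached copy of $i$ at $v$. We call it a *cluster*. Clusters with $\sigma_i(S_{iv})=0$ almost surely receive no requests and are ignored. For the others, let $r_{iv}$ be the mean of $d(s,v)$ under $\sigma_i$ conditioned on $S_{iv}$.

Fix $K\ge1$ and an integer $J\ge1$. Give the cluster $J$ groups with home $v$ and radii $jKr_{iv}/J$, for $j=1,\dots,J$. Put each source in the first group whose radius is at least $d(s,v)$. Sources with $d(s,v)>Kr_{iv}$ are *outer* and stay ungrouped.

Let $r_t$ be the mean $r_{iv}$ of the cluster of request $t$, or $0$ if the request is assigned to a server. Stable sources give $\mathbb E\,r_t\le\mathbb E\,d_t$. A grouped request has $\rho_t\le Kr_t$ and $\rho_t\le d_t+Kr_t/J$. Therefore
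$$
\mathbb E\sum_{t\text{ grouped}}\rho_t\le\min\{K,\ 1+K/J\}\,O_T. \tag{5}
$$

**Outer requests.** Condition on the past and on $i_t=i$. Let $D(s)$ be the current distance from $s$ to a holder of $i$. Fix a cluster $S$ with home $v$, mean $r$ and outer set $Q$.

Markov's inequality gives $\sigma_i(Q)\le\sigma_i(S)/K$. This also holds for $r=0$, when $\sigma_i(Q)=0$. Averaging $D(v)\le d(s,v)+D(s)$ over $S$ gives
$$
D(v)\le r+\frac1{\sigma_i(S)}\sum_{s\in S}\sigma_i(s)D(s).
$$
For $s\in Q$ we have $D(s)\le d(s,v)+D(v)$ and $r\le d(s,v)$. Hence
$$
\sum_{s\in Q}\sigma_i(s)D(s)\le2\sum_{s\in Q}\sigma_i(s)\,d(s,v)+\frac1K\sum_{s\in S}\sigma_i(s)D(s).
$$
Sum over the clusters, add the pairs assigned to servers, and sum over $t$. This gives
$$
\mathbb E\sum_{t\text{ ungrouped}}D_t\le2\,\mathbb E\sum_{t\text{ ungrouped}}d_t+\frac{A_T}K. \tag{6}
$$

Combining Lemma 1 with (5) and (6),
$$
\Big(1-\frac1\theta-\frac{\theta J}b-\frac1K\Big)A_T\le\Big(\frac\theta{\theta-1}+2+2\min\{K,1+K/J\}\Big)O_T+\frac{\theta Jm\Delta}{\theta-1}. \tag{7}
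$$

**Part (a).** Take $J=1$ and $K=2/\gamma$. Then (7) reads
$$
\frac\gamma2A_T\le\Big(4+\frac4\gamma\Big)O_T+2m\Delta ,
$$
which is the claim. For $b=8$ we have $\gamma=1/4$. Under Poisson demand, an optimal $X$ has $O_T=TC^*$.

**Part (b).** Take $K=k$ and $J=k^2$. The coefficient of $A_T$ in (7) is $1-3/k$. The coefficient of $O_T$ is $\frac k{k-1}+4+\frac2k\le5+\frac4k$. The last term is at most $2k^2m\Delta$.

**Part (c).** A write moves a copy over distance $d(s,u)<D$, so the update cost is at most the routing cost. By (2), (4) and $A_T\le T\Delta$,
$$
\mathbb E\sum_u\theta^{\ell_u}\le bm+(\theta-1)T. \tag{8}
$$
The number of writes is $\sum_u\ell_u$. Jensen's inequality, applied to the average over the $bm$ slots and over the randomness, turns (8) into the stated bound.

Finally, Markov's inequality and (8) show that, with probability at least $1-1/T$, every counter is at most $\log_\theta\big(T(bm+\theta T)\big)$. ∎

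## D Proof of Theorem 3

Assign pairs to holders as in Appendix C. Give every cached copy $J$ groups, with radii
$$
0,\quad\delta R,\quad\delta R^2,\quad\dots,\quad\delta R^{J-1}=\Delta .
$$
Put each pair assigned to that copy in the first group whose radius is at least $d_X(i,s)$. Such a group exists because $d_X(i,s)\le\Delta$. Every positive distance is at least $\delta$, so $\rho_t\le Rd_t$.

The only ungrouped pairs are those assigned to servers, and they have $D_t\le d_t$. With $\theta=2$ and $b=8J$, Lemma 1 gives
$$
\tfrac14A_T\le(4+2R)\,O_T+2Jm\Delta .
$$
For the last statement take $J=2+\lceil\log_2(\Delta/\delta)\rceil$, so that $R\le2$. ∎

## E Proof of Theorem 4

We use the following result of [2]. Consider unit-size items, caches with integer capacities in a metric space, weighted requests, and a storage cost for each item at each cache. A polynomial-time algorithm finds a placement that respects the capacities and whose access plus storage cost is at most 10 times the minimum.

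Designated servers fit this setting. Represent each server copy of $i$ by an extra unit cache whose storage cost is zero for $i$ and prohibitively large for other items. Ordinary caches have zero storage costs.

**The algorithm.**

1. Draw $\tau$ uniformly from $\{0,\dots,N-1\}$. Run BACKOFF with $\theta=2$ and $b=8$ on the shadow slots for $\tau$ requests. Distances $D$ are computed as if the names were copies. Freeze the resulting shadow placement $Y$.
2. Assign each of the next $N$ requests to its nearest holder under $Y$, with fixed tie-breaking. Each occupied shadow slot $u$ reuses its counter to find the fraction $\hat q_u$ assigned to it.
3. For each such $u$, form a request of weight $\hat q_u$ for the item named in $u$, issued at the node of $u$. Let $\hat X$ be the output of the algorithm of [2] on these requests.

**Analysis.** Define $C(Y)$ by the formula of Section 3.2, although $Y$ need not be feasible. Theorem 2(a) gives
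$$
\mathbb E\,C(Y)=A_N/N\le160\,C^*+16\,m\Delta/N. \tag{9}
$$

Condition on $Y$. Let $q_u$ be the probability that a request is assigned to $u$. Let $f_u(X)\le\Delta$ be the distance from $u$ to the nearest holder, under $X$, of the item named in $u$. Let $X^*$ be an optimal placement. The triangle inequality gives
$$
C(\hat X)\le C(Y)+\sum_uq_uf_u(\hat X),\qquad\sum_uq_uf_u(X^*)\le C(Y)+C^*. \tag{10}
$$

By Chebyshev's inequality,
$$
\mathbb E\,(q_u-2\hat q_u)^+\le q_u\Pr[\hat q_u<q_u/2]\le4/N .
$$
By the choice of $\hat X$,
$$
\sum_uq_uf_u(\hat X)\le20\sum_u\hat q_uf_u(X^*)+\Delta\sum_u(q_u-2\hat q_u)^+ .
$$
Take expectations, using $\mathbb E\,\hat q_u=q_u$ and the fact that there are $8m$ shadow slots. With (10), this gives
$$
\mathbb E\,C(\hat X)\le21\,\mathbb E\,C(Y)+20\,C^*+32\,m\Delta/N .
$$
The theorem follows from (9). ∎

## F Proof of Theorem 5

Let $\eta=\kappa/2$, and put
$$
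y_e^{(k)}=\exp\Big(\eta\sum_{j<k}z_e^{(j)}\Big),\qquad\Phi_k=\sum_ey_e^{(k)}.
$$

Condition on everything before timeslot $k$. By (1), $w_e=y_e^{(k)}/\kappa_e$ and $\Delta\le\Phi_k/\kappa$. The distribution that sustains the demand has expected cost at most $\sum_ew_e\kappa_e=\Phi_k$ per request. Hence $C^*\le\Phi_k$ for these weights.

The routing and update costs of the timeslot add up to $N\sum_ey_e^{(k)}z_e^{(k)}$. Parts (a) and (c) of Theorem 2, together with $N\ge m/\kappa$, bound the conditional expectation:
$$
\mathbb E\sum_ey_e^{(k)}z_e^{(k)}\le2\Big(160\,\Phi_k+\frac{16\,m\Phi_k}{N\kappa}\Big)\le352\,\Phi_k. \tag{11}
$$

A request uses each edge at most twice, once for delivery and once for a write. Thus $0\le\eta z_e^{(k)}\le1$. Using $\exp(x)\le1+2x$ on $[0,1]$ and $\ln(1+x)\le x$, we obtain
$$
\ln\Phi_{k+1}\le\ln\Phi_k+\frac{2\eta}{\Phi_k}\sum_ey_e^{(k)}z_e^{(k)} .
$$
Since $\Phi_1=|E|$, inequality (11) gives $\mathbb E\ln\Phi_{K+1}\le\ln|E|+704\,\eta K$.

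Finally, $\eta\sum_{k\le K}z_e^{(k)}\le\ln\Phi_{K+1}$ for every edge $e$. Dividing by $\eta K$ proves the theorem. ∎
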